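# Hidden Degrees of Freedom: How Many Latent Variables Does It Take to Match Cryo-EM Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-CryoGAN reconstructs a flexible molecule by training a generator until its simulated images have the distribution of the data. We ask whether the smallest latent dimension that allows an exact match is the number $D$ of degrees of freedom of the molecule. We show that it is governed instead by the number $r$ of degrees of freedom visible in one projection. For any continuous density on an analytic family of compactly supported conformations, $r+2$ latent variables with a suitable latent density reproduce the law of every view exactly. A locally Lipschitz generator needs at least $r$, and both bounds are attained. If $q\le 8$ imaging parameters are hidden, it needs at least $r-q$, under mild assumptions on the optics and the noise. It follows that the latent dimension of an exact fit can be as small as $\sqrt{2D}+O(1)$, and no smaller. For affine families, a finite ReLU network with $2r+5$ uniform inputs also gives an exact match, after an arbitrarily small change of the true distribution in total variation.

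**Keywords:** Cryo-EM, Continuous heterogeneity, Distribution matching, Latent dimension, Identifiability

## 1 Introduction

One of the first things to ask about a flexible biomolecule is how many independent motions it has. Cryo-electron microscopy (Cryo-EM) seems well suited to the question, since it samples a large number of individual conformations. Each of them, however, is seen from only one direction.

Generative methods such as CryoDRGN [19] and Multi-CryoGAN [9] describe the conformations through $d$ latent variables. In Multi-CryoGAN, the sole criterion is that the simulated and measured images have the same distribution. Gupta *et al.* [9] take $d=1$, which suits the hinge motion that they simulate. For an unknown molecule, it is tempting to increase $d$ until the discriminator is defeated and to read the result as the number $D$ of degrees of freedom.

In this paper, we determine what that procedure measures with unlimited data and perfect optimization. We consider continuous densities on analytic families of compactly supported conformations, and locally Lipschitz generators with a free choice of latent density. Let $r$ be the number of degrees of freedom that affect a single projection.

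- Every such landscape is matched exactly, in all views at once, with $r+2$ latent variables. At least $r$ are needed for this, and at least $r-q$ when $q$ imaging parameters are hidden (Theorem 1).
- The largest $D$ that can lie behind an exact fit with $d$ latent variables is $d^2/2+O(d)$ (Theorem 2).
- A quadratic gap persists for finite ReLU networks with a uniform latent distribution. For affine families, the distributions that they match exactly with $2r+5$ inputs approximate every density in total variation (Theorem 3).

The bounds with hidden parameters use the imaging assumptions of Section 3.1. All the results concern global minimizers of the population loss. We make no claim about which minimizer training selects.

## 2 Related Work

**Recovery of Conformation Distributions.** Multi-CryoGAN builds on CryoGAN [8] and AmbientGAN [3]. Its recovery theorem is stated for atomic distributions, and we do not use it. For continuous heterogeneity, the mean and covariance can be estimated when the poses are known [11, 18]. Local stability is studied in [16], and the limits that noise places on ensemble weights in [14]. Tachella *et al.* [17] identify signal sets from incomplete measurements under the hypothesis that these sets are low-dimensional. Our results show that an exact low-dimensional fit does not certify such a hypothesis in Cryo-EM.

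**Measures with Prescribed Projections.** The closest earlier result is the sharp Cramér–Wold theorem [4]. When a set of directions lies in a projective hypersurface, distinct laws can share all their projections in those directions. The mechanism is that a polynomial vanishing on the directions yields invisible perturbations, and we use it too. Our problem is to replace a *prescribed* law by a positive one of nearly minimal dimension, for a continuum of views of a possibly nonlinear family. An antecedent for two marginals is the singularity of extreme doubly stochastic measures [13].

**Sources of the Techniques.** Space-filling networks can approximate high-dimensional laws from few inputs [2], which is why we study exact matches. Lemma 1 counts derivatives in the manner associated with Hilbert's thirteenth problem [10]. The iteration of fast oscillations in Algorithm 1 is in the spirit of Nash [15]. Lemma 3 is a variant of Green's hyperplane restriction theorem [7] (see also [6]), and we claim no novelty for it. The first step in the proof of Theorem 3 is inspired by Leinartas's partial fractions [12] and by the deformation theorem of Federer and Fleming [5].

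## 3 Background and Preliminaries

### 3.1 Image-Formation Model

A conformation is a real function $f\in L_2(\Omega)$, where $\Omega\subset\mathbb R^3$ is a fixed ball. Its projection in the pose $R\in SO(3)$ is $P_Rf(x_1,x_2)=\int f(R^{-1}x)\,dx_3$. By the Fourier-slice theorem, $P_Rf$ is equivalent to the restriction of $\hat f$ to a plane through the origin. A measurement is

$$y=H_\varphi f+n,\qquad H_\varphi f=C_c*S_tP_Rf, \tag{1}$$

where $S_t$ is a shift, $\hat C_c$ is a bounded contrast transfer function (CTF), and $n$ is noise. The conformation, the imaging parameters $\varphi$, and the noise are independent. The laws of $\varphi$ and $n$ are the same for the data and for the simulator.

The following assumptions are needed only for lower bounds with hidden parameters.

- **A1.** The random imaging parameters have a density on an open subset of $\mathbb R^q$. They consist of three Euler angles and of any shift and CTF parameters that vary. In [9], $q\le8$.
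- **A2.** Each $\hat C_c$ is nonzero almost everywhere, and $(c,\omega)\mapsto\hat C_c(\omega)$ is locally Lipschitz.
- **A3.** The characteristic functional of the noise has no zeros.

### 3.2 Multi-CryoGAN

A *generator with $d$ latent variables* is a locally Lipschitz map $G:\mathbb R^d\to L_2(\Omega)$ together with a probability density $p_z$ on $\mathbb R^d$. It *fits* the data if (1), with $f=G(z)$ and $z$ drawn from $p_z$, has the law of the measurements. This is the case of zero Wasserstein loss in [9].

The generator *fits view by view* if, for every $R$, the law of $P_RG(z)$ is that of the true projection in pose $R$. Such a generator fits for all distributions of poses, shifts, CTFs, and noise. It would still fit if the poses were revealed to the discriminator.

## 4 Method

### 4.1 Parameterization of the Conformation Landscape

An *analytic family* is a $C^1$ map $X:U\to L_2(\Omega)$, with $U\subset\mathbb R^D$ open and convex, whose moments $u\mapsto\int x^\gamma X(u)(x)\,dx$ are all real-analytic. This covers affine families, and also smooth atoms or rigid domains that move analytically.

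A *landscape* is the law of $X(u)$, where $u$ has a continuous density $\rho$ on $U$. It has *$D$ degrees of freedom* if the differential $dX(u)$ is injective for some $u$. Its *visible dimension* is

$$r=\max_{u,R}\ \operatorname{rank}\big(P_R\,dX(u)\big). \tag{2}$$

We exclude constant families, so that $r\ge1$.

For finite signed measures on $U$, we write $\sigma\sim\sigma'$ if their pushforwards under $P_R\circ X$ agree for every $R$. This relation is preserved by linear combinations and by limits in the total-variation norm $\|\cdot\|$. We seek a positive measure of low dimension that is equivalent to $\rho$.

### 4.2 Slicing Scheme

Let $W$ be the nonempty intersection of $U$ with a flat (an affine subspace) of dimension $k$. Let $L=\sum_\alpha a_\alpha\partial^\alpha$ be a nonzero differential operator on $W$ with analytic coefficients, and let $L^*$ be its formal adjoint. We call $L$ *invisible* if $L1=0$ and if $L^*w\sim0$ for every bounded, compactly supported function $w$ on $W$ such that $L^*w$ is a measure.

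Suppose that $L$ is invisible, of order $M\ge1$. Its principal symbol is nonzero, so we can choose affine coordinates on $W$ in which the coefficient $a$ of $\partial_1^M$ is not identically zero. Put $b(t)=-B_M(t-\lfloor t\rfloor)/M!$, where $B_M$ is the Bernoulli polynomial. The functions $b,\dots,b^{(M-1)}$ are bounded, and $b^{(M)}=\sum_{j\in\mathbb Z}\delta_j-1$.

For $\chi\in C_c^\infty(\{a\ne0\})$ and $0<h<1$, set $w_h=(-h)^M\,b(u_1/h)\,\chi/a$. Leibniz's rule gives

$$L^*w_h=h\chi\sum_{j\in\mathbb Z}\delta(u_1-jh)-\chi+e_h . \tag{3}$$

Here, $e_h$ collects the terms in which fewer than $M$ derivatives fall on $b$. It is therefore supported in $\operatorname{supp}\chi$, continuous off the hyperplanes $u_1=jh$, and uniformly $O(h)$. Adding (3) to a density moves mass onto hyperplanes without changing the law of any view. Algorithm 1 repeats this operation, and the error $e_h$ is carried into the next round.

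> **Algorithm 1:** Removal of one dimension.
>
> **Input:** an invisible operator on $W$; a continuous integrable density $\rho_0\ge0$.
>
> **for** $i=0,1,2,\dots$ **do**
> 1. Choose a smooth $\chi$, compactly supported in an open set on which $\rho_i$ is continuous and positive and $a\neq0$, such that $0\le\chi\le\rho_i/2$ and $\int\chi\ge\frac13\int\rho_i$.
> 2. Choose $h$ so small that $\rho_{i+1}:=\rho_i-\chi+e_h$ is nonnegative and $\int\rho_{i+1}\le\frac34\int\rho_i$.
> 3. Set $\nu_i=h\chi\sum_j\delta(u_1-jh)$.
>
> **return** $\nu=\sum_i\nu_i$.

## 5 Examples

**Moving Atoms.** Let $X(u)(x)=\sum_{j=1}^K\phi_j(x-u_j)$, with $\phi_j\in C_c^\infty$ and $u_j\in\mathbb R^3$. A projection depends only on the in-plane coordinates of the atoms, so $r\le2K$. By Theorem 1, every continuous density on the $3K$ coordinates is matched with $2K+2$ latent variables.

**Multipoles.** Let $f_0$ be a sum of five smooth nonnegative bumps, each positive exactly on an open ball in $\Omega$. We take the closed balls disjoint, the masses distinct, and the centroids of the first four bumps affinely independent. Let $\phi$ be smooth and compactly supported in the fifth open ball, with $\int\phi\ne0$. For $k\ge1$, define

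$$X(p)=f_0+p(\partial)\phi, \tag{4}$$

where $p$ ranges over a small ball $U$ about zero in the space of homogeneous polynomials of degree $k$ in three variables.

Each $X(p)$ is positive on the same five balls and has the same five masses. An isometry between two members must fix four affinely independent points, and so it is the identity. Distinct members are thus not congruent, even by a reflection.

The Fourier transform of $p(\partial)\phi$ is $p(\mathrm i\omega)\hat\phi(\omega)$. A view therefore sees exactly the restriction of $p$ to a plane, which is a binary form of degree $k$. Hence

$$D=\binom{k+2}{2},\qquad r=k+1. \tag{5}$$

For $k=30$, a landscape with 496 degrees of freedom is matched with 33 latent variables.

## 6 Theoretical Guarantees

**Notations and Preliminaries.** For $\theta\in\mathbb R^2$, define

$$m_{ij}(\theta,u)=\int X(u)(x)\,(x_1-\theta_1x_3)^i(x_2-\theta_2x_3)^j\,dx .$$

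These functions are polynomial in $\theta$ and analytic in $u$. If $P_R$ projects along $(\theta_1,\theta_2,1)$, they are the moments of $P_RX(u)$ in oblique coordinates. A compactly supported function is determined by its moments, which has two consequences.

- **F1.** The rank of $P_R\,dX(u)$ is the dimension of the span of the gradients $\nabla_um_{ij}(\theta,u)$. By the analyticity of the minors, it equals $r$ for almost every $(u,R)$.
- **F2.** Let $\sigma$ be a compactly supported signed measure on $U$. If, for each $\theta$, it annihilates all polynomials in the functions $m_{ij}(\theta,\cdot)$, then $\sigma\sim0$.

To obtain F2, apply the Stone–Weierstrass theorem on the compact set $P_RX(\operatorname{supp}\sigma)$. This treats a dense set of poses. The remaining ones follow from the continuity of $R\mapsto P_Rf$ and dominated convergence.

### 6.1 The Minimal Latent Dimension

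**Lemma 1.** *If $W$ has dimension $k>r+2$, then it carries an invisible operator.*

*Proof.* Restrict the moments to $W$. Let $s\le r$ be the largest dimension of the span of their gradients along $W$, over all $(\theta,u)$. Choose $s$ moments $F=(F_1,\dots,F_s)$ whose gradients are independent at one point $(\theta,u)$. By analyticity, they are independent on a dense open subset $\mathcal O$ of $\mathbb R^2\times W$. Let $e$ bound their degrees in $\theta$.

For an integer $M$, expand all the monomials $F^\beta$ with $|\beta|\le M$ in powers of $\theta$. This produces at most $(M+1)^s(eM+1)^2$ coefficients $c_l$, each an analytic function on $W$. Consider the linear system

$$\sum_{|\alpha|\le M}a_\alpha\,\partial^\alpha c_l=0\qquad\text{for all }l .$$

It has $\binom{M+k}{k}$ unknowns $a_\alpha$. Since $k>s+2$, they outnumber the equations for large $M$. The analytic functions on the connected set $W$ form an integral domain. Solving over its field of fractions and clearing denominators, we obtain a nonzero operator $L$ with analytic coefficients such that

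$$L\big[F(\theta,\cdot)^\beta\big]=0\qquad\text{for all }\theta\text{ and all }|\beta|\le M. \tag{6}$$

Now let $\Phi(\theta,u)$ be any polynomial, of any degree, in the moments $m_{ij}(\theta,u)$. Fix $(\theta,u_0)\in\mathcal O$. Near $u_0$, the map $F(\theta,\cdot)$ is a submersion. By the maximality of $s$, the gradient of $\Phi(\theta,\cdot)$ lies in the span of the gradients of the $F_l$ there. Locally, therefore, $\Phi=\Psi\circ F$ with $\Psi$ smooth.

Replacing $\Psi$ by its Taylor polynomial of degree $M$ at $F(\theta,u_0)$ changes no derivative of $\Psi\circ F$ of order at most $M$ at $u_0$. Then (6) gives $L\Phi(\theta,u_0)=0$. By continuity, $L\Phi=0$ on all of $\mathbb R^2\times W$. In particular, $L1=0$. Moreover, $\langle L^*w,\Phi(\theta,\cdot)\rangle=0$ for compactly supported $w$, and F2 shows that $L$ is invisible. $\square$

**Lemma 2.** *All the choices in Algorithm 1 are possible. Its output satisfies $\nu\sim\rho_0$ and is a countable sum of positive measures with continuous densities on hyperplane sections of $W$.*

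*Proof.* Suppose that $\rho_i$ is nonnegative, integrable, and continuous on an open set of full measure. If its integral is zero, take $\chi=0$. Otherwise, note that the zero set of $a$ is closed and null. All the mass of $\rho_i$ thus lies in an open set on which $\rho_i$ is continuous and positive and $a\ne0$. Approximating $\rho_i/2$ from below on this set gives $\chi$.

On the compact support of $\chi$, the function $\rho_i-\chi\ge\rho_i/2$ has a positive lower bound. Since $e_h=O(h)$ there and vanishes elsewhere, Step 2 is possible. The new density $\rho_{i+1}$ is again continuous on an open set of full measure.

By (3), $\rho_i\sim\nu_i+\rho_{i+1}$. Hence $\rho_0\sim\nu_0+\dots+\nu_{i-1}+\rho_i$, where $\|\rho_i\|\le(3/4)^i\|\rho_0\|$. We conclude by letting $i\to\infty$. $\square$

**Theorem 1.** *Consider a landscape as in Section 4.1, with visible dimension $r$.*

1. *There are a $C^\infty$ map $g:\mathbb R^{r+2}\to U$ and a density $p_z$ such that the generator $X\circ g$ fits view by view.*
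2. *Every generator that fits view by view has $d\ge r$. Under A1–A3, every generator that fits has $d\ge r-q$.*
3. *The least $d$ that allows a view-by-view fit equals $r$ for some landscapes and $r+2$ for others.*

*In parts 2 and 3, the generator need not take its values in the family $X$.*

*Proof.* **Part 1.** Let $k=\min(D,r+2)$. If $D>k$, apply Lemmas 1 and 2 to $\rho$, then to each resulting slice, and so on. After $D-k$ stages, $\rho$ is equivalent to a probability measure $\sum_{i\ge1}\tau_i$, where each $\tau_i\geq0$ has a density on a $k$-dimensional flat. By cutting the pieces further, we may assume that $\tau_i$ is carried by a closed ball $K_i$ of that flat whose concentric double lies in $U$.

Let $z_i=(5i,0,\dots,0)\in\mathbb R^k$, and let $A_i$ be a similarity that maps the unit ball about $z_i$ onto $K_i$. Define $p_z$ as the density of $\sum_i(A_i^{-1})_\#\tau_i$. Take $u_*\in U$ and a smooth cutoff $0\le\zeta\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. The map

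$$g(z)=u_*+\sum_i\zeta(z-z_i)\,(A_iz-u_*)$$

is smooth and takes values in $U$ by convexity. It sends $p_z$ to $\sum_i\tau_i$. If $k<r+2$, we add unused latent variables.

**Part 2.** By A2, the shift and the CTF are injective. By F1 and A1, we can therefore choose $(u_0,\varphi_0)$ in the support of the law of $(u,\varphi)$ such that $H_{\varphi_0}dX(u_0)$ has rank $r$. Choose real test functions $\psi_1,\dots,\psi_r$, with $\hat\psi_i\in C_c^\infty$, such that $\Lambda H_{\varphi_0}dX(u_0)$ also has rank $r$, where $\Lambda y=(\langle y,\psi_i\rangle)_{i\le r}$. This is possible because such functions are dense in $L_2(\mathbb R^2)$.

Writing $H_\varphi^*\psi_i$ as a Fourier integral and using A2, we see that $\varphi\mapsto H_\varphi^*\psi_i\in L_2(\Omega)$ is locally Lipschitz. Thus, $\Lambda H_\varphi X(u)$ is a submersion in $u$ on a neighborhood of $(u_0,\varphi_0)$, and this neighborhood has positive probability. Preimages of null sets under submersions are null. Consequently, the law of $\Lambda H_\varphi X(u)$ is not carried by a Lebesgue-null subset of $\mathbb R^r$.

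If $G$ fits, then A3 lets us divide out the noise, as in [9], and $\Lambda H_\varphi G(z)$ has this same law. But this vector is a locally Lipschitz function of $d+q$ variables, so its range is null if $d+q<r$. Hence $d\ge r-q$.

For a view-by-view fit, fix a pose $R$ for which $P_R\,dX(u)$ has rank $r$ for almost every $u$. The same argument, with $P_R$ in place of $H_\varphi$, gives $d\ge r$.

**Part 3.** A nonconstant one-parameter family has $r=1$ and is generated by one latent variable. For the other extreme, take $f_0$ and $\phi$ as in Section 5, and let

$$X(a,b)=f_0+a\cdot\nabla\phi+b\cdot\nabla\Delta\phi,$$

with $(a,b)$ in a small ball of $\mathbb R^3\times\mathbb R^3$. We have $\hat X-\hat f_0=\mathrm i\hat\phi(\omega)(a\cdot\omega-|\omega|^2\,b\cdot\omega)$. A view thus sees exactly the in-plane components of $a$ and $b$, so that $D=6$ and $r=4$.

Let $f=G(z)$ fit view by view. Any two frequencies lie in a common central plane (the observation behind [11]). Hence, any two of the functionals $\operatorname{Re}\hat f(\omega)$, $\operatorname{Im}\hat f(\omega)$, $\omega\in\mathbb R^3$, have the same joint law as under the true landscape.

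Choose six of these functionals that are coordinates on the affine hull of the family. Let $\Pi f$ be the point of the hull with the same six coordinates as $f$. For any further functional $\ell$ of this type, $\mathbb E[\ell(f-\Pi f)^2]$ depends only on the laws of pairs. It vanishes for the true landscape, and so it vanishes for $f$. Using a countable dense set of frequencies, we get $f=\Pi f$ almost surely.

Finally, each linear form $v\cdot a+v'\cdot b$ can be read from a view whose plane contains $v$ and $v'$. By the Cramér–Wold theorem, the coordinates $(a,b)$ of $\Pi G(z)$ have the density $\rho$ on $\mathbb R^6$. They are locally Lipschitz in $z$, so $d\ge6=r+2$. $\square$

The generator of part 1 outputs only members of the true family. Constraints on individual conformations, such as nonnegativity, cannot exclude it.

**Discrete Domain.** The construction also applies to $N^3$ voxels and $N^2$ pixels, provided that the projection matrix is semialgebraic in $R$, as it is for trilinear interpolation. The union of its row spaces is then a semialgebraic cone of dimension at most $N^2+3$. On any flat of larger dimension, the restrictions of these linear forms lie in the zero set of a nonconstant homogeneous polynomial $Q$. Taking Fourier transforms shows that $Q(\partial)$ is invisible, which replaces Lemma 1. For $N=32$, every continuous density on an open convex set of volumes in $\mathbb R^{32768}$ is thus matched exactly with 1027 latent variables.

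### 6.2 The Square-Root Law

**Lemma 3.** *Let $T\subset L_2(\Omega)$ be a finite-dimensional subspace with $\dim P_RT\le r$ for all $R$. Then $\dim T\le r(r+1)/2$.*

*Proof.* We use induction on $r$. For $r=0$, we have $T=\{0\}$. For $r\geq1$ and $T\ne\{0\}$, choose $f\in T$ and a central plane $E_0$ on which $\hat f$ is not identically zero. Let $T'$ consist of the elements of $T$ whose transforms vanish on $E_0$. Then $\dim T\le\dim T'+r$.

Since $\hat f$ is analytic, it is not identically zero on the line $E\cap E_0$, for almost every central plane $E$. The transforms of the elements of $T'$ all vanish on that line. Their restrictions to $E$ therefore form a proper subspace of the restrictions coming from $T$, of dimension at most $r-1$. This bound extends to every $E$ by the lower semicontinuity of rank. By induction, $\dim T'\le r(r-1)/2$, which gives the claim. $\square$

**Theorem 2.** *Under A1–A3, a generator with $d$ latent variables can fit a landscape with $D$ degrees of freedom (in the sense of Section 4.1) only if*

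$$D\le\binom{d+q+1}{2}.$$

*Conversely, for every $d\ge5$, there is an affine family of smooth, nonnegative, pairwise noncongruent conformations with*

$$D=\binom{d-1}{2}$$

*on which every landscape is fitted view by view with $d$ latent variables. For these fits, almost no true conformation is congruent to any output of the generator.*

*Proof.* Apply Lemma 3 to the range of an injective differential $dX(u)$. This gives $D\le r(r+1)/2$, and Theorem 1 gives $r\le d+q$.

For the converse, take the family (4) with $k=d-3$. By (5), it has $r+2=d$ and the stated value of $D$. Theorem 1 provides the generator $X\circ g$. Since $D>d$ and $g$ is smooth, the range of $g$ is null in $U$. The last assertion follows because distinct members of the family are not congruent. $\square$

### 6.3 Finite Networks with a Uniform Latent Distribution

The generator of Theorem 1 has infinitely many pieces, and its latent density depends on the landscape. We now remove both features for affine families. The price is a factor of about two in $d$ and a small perturbation of the true distribution. We denote by $\lambda_k$ the Lebesgue measure on $[0,1]^k$.

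**Theorem 3.** *Let $X$ be an affine family with visible dimension $r$, and let $d=2r+5$. For every absolutely continuous probability measure $\mu$ on $U$ and every $\varepsilon>0$, there are a probability measure $\mu'$ on $U$ and a finite ReLU network $g:[0,1]^d\to U$ such that*

$$\|\mu'-\mu\|\le\varepsilon\qquad\text{and}\qquad g_\#\lambda_d\sim\mu' .$$

*Proof.* The gradients $\nabla_um_{ij}$ now depend only on $\theta$, polynomially. Choose $r$ of them, $v_1(\theta),\dots,v_r(\theta)$, that are independent for a dense set of $\theta$. Define the cone

$$Z=\Big\{\sum_{l=1}^r t_lv_l(\theta):\ t\in\mathbb R^r,\ \theta\in\mathbb R^2\Big\}\subset\mathbb R^D .$$

For compactly supported distributions on $\mathbb R^D$, write $w\approx w'$ if $\hat w=\hat w'$ on $Z$. This relation is preserved by convolution, differentiation, translation, and dilation. For measures supported in $U$, it implies $w\sim w'$. Indeed, for a dense set of poses, $P_RX(u)$ depends only on the numbers $v_l(\theta)\cdot u$, and the other poses follow by continuity.

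Let $I\subset\mathbb R[\xi]$ be the homogeneous ideal of polynomials that vanish on $Z$. Then $Q(\partial)w\approx0$ for all $Q\in I$. The ring $\mathbb R[\xi]/I$ embeds in $\mathbb R[t,\theta]$, so it has transcendence degree $s\le r+2$. By Noether normalization, after a linear change of coordinates, it is integral over $\mathbb R[\xi']$, where $\xi'=(\xi_1,\dots,\xi_s)$. Every linear form $\ell$ thus satisfies a relation

$$\ell^M+\sum_{i=1}^MQ_i(\xi')\,\ell^{M-i}\in I, \tag{7}$$

with $Q_i$ homogeneous of degree $i$. Multiplying by a power of $\ell$ makes $M$ as large as we wish.

We call a signed measure *$k$-thin* if its variation is bounded by a finite sum $\sum_ic_i(A_i)_\#\lambda_k$, with $c_i>0$ and $A_i$ affine. Such measures form a vector space that increases with $k$. The convolution of a $k$-thin and a $k'$-thin measure is $(k+k')$-thin.

Let $\mathcal M$ be the span of the distributions $\partial^\alpha(p\lambda_F)$. Here, $p$ is a polynomial and $\lambda_F$ is the Lebesgue measure on a face $F$ of $[0,1]^D$, the cube itself and its vertices included.

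**Step 1: Every element of $\mathcal M$ is equivalent under $\approx$ to one that uses only faces of dimension at most $s$.**

Suppose that $\dim F>s$. The variables $\xi_j$ that correspond to the directions of $F$ are algebraically dependent modulo $I$. Hence, $I$ contains a nonzero homogeneous $Q$ in these variables. The operator $Q(\partial)$ is surjective on polynomials, since its adjoint in each degree is multiplication by $Q$, which is injective.

Write $p=Q(\partial)p_1$ on $F$. By Leibniz's rule, $p\lambda_F-Q(\partial)(p_1\lambda_F)$ is an element of $\mathcal M$ that uses only proper faces of $F$. It is equivalent to $p\lambda_F$. We apply $\partial^\alpha$ and conclude by induction on $\dim F$.

**Step 2: Let $\psi$ be a measure with a $C_c^\infty$ density on $E=\mathbb R^s\times\{0\}$. Then, for all $w\in\mathcal M$, $\psi*w$ is equivalent to a $(2s+1)$-thin measure.**

By Step 1, it suffices to show that every $\partial^\alpha\psi$ is equivalent to an $(s+1)$-thin measure. By polarization, it suffices to treat the directional derivatives $\partial_v^l\psi$. We use induction on $l$, for all such $\psi$ at once. The case $l=0$ is clear.

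Take (7) for $\ell=v\cdot\xi$, with $M>l$ and $Q_0=1$. Let $\gamma(t)$ be $t_+^{M-l-1}/(M-l-1)!$ multiplied by a smooth cutoff that equals one near zero. For a distribution on $\mathbb R$, let the subscript $v$ denote its pushforward under $t\mapsto tv$. Applying the operator associated with (7) to $\psi*\gamma_v$ gives

$$\sum_{i=0}^M\big(Q_i(\partial)\psi\big)*\big(\gamma^{(M-i)}\big)_v\approx0 .$$

For $i\le l$, the distribution $\gamma^{(M-i)}$ is $\delta^{(l-i)}$ plus a bounded function. For $i>l$, it is a bounded function. Each $Q_i(\partial)\psi$ again has a $C_c^\infty$ density on $E$. Therefore,

$$\partial_v^l\psi\approx-\sum_{i=1}^l\partial_v^{l-i}\big(Q_i(\partial)\psi\big)+\text{an $(s+1)$-thin measure},$$

which completes the induction.

**Step 3: Let $\kappa$ and $\kappa'$ be the Lebesgue measures on $[0,1]^D$ and on $[0,1]^s\times\{0\}$. Then $\kappa-\kappa'\approx\sum_{j=1}^D\Delta_jw_j$ for some $w_j\in\mathcal M$.** Here, $\Delta_jw=w-w(\cdot-\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector.

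In one variable, let $\beta=1_{[0,1]}$. The Bernoulli polynomials satisfy

$$(B_1\beta)'=\beta-\delta_0+\tfrac12(\delta_0-\delta_1),\qquad (B_i\beta)'=iB_{i-1}\beta+B_i(0)(\delta_0-\delta_1)\quad(i\ge2).$$

For every $M\geq1$, the difference between $\beta-\delta_0$ and $(B_M\beta)^{(M)}/M!$ is thus a linear combination of $\delta_0-\delta_1$ and its derivatives. Now,

$$\kappa-\kappa'=\sum_{j>s}\beta^{\otimes(j-1)}\otimes(\beta-\delta_0)\otimes\delta_0^{\otimes(D-j)} .$$

Modulo $\Delta_j\mathcal M$, the $j$th term equals $\partial_j^Mw$, where $w\in\mathcal M$ is a tensor product whose first $s$ factors are $\beta$. Choose $M$ from (7) with $\ell=\xi_j$. The $Q_i$ with $i\geq1$ have no constant term, so $\partial_j^Mw$ is equivalent to a combination of terms $\partial^\alpha\partial_lw$ with $l\le s$. These belong to $\Delta_l\mathcal M$ because $\beta'=\delta_0-\delta_1$.

**Step 4: Construction of the network.**

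Fix a probability measure $\psi$ as in Step 2. Steps 2 and 3, together with $2s+1\le d$, give $d$-thin measures $\eta_j$ such that

$$\psi*\kappa\approx\psi*\kappa'+\sum_j\Delta_j\eta_j. \tag{8}$$

Let $0<\vartheta<\min(1,\varepsilon/4)$. Choose a probability density $\rho\in C_c^\infty(U)$ with $\|\rho-\mu\|\le\vartheta$. For $h>0$, define

$$\mathcal S_h\tau=\sum_{k\in\mathbb Z^D}h^D\rho(hk)\,\big(u\mapsto h(u+k)\big)_\#\tau .$$

Let $\mu_h$ and $\tau_h$ be the images under $\mathcal S_h$ of the left and right sides of (8). Then $\mu_h\approx\tau_h$. The density $\psi*\kappa$ is nonnegative and compactly supported, and its integer translates sum to one almost everywhere. Hence $\mu_h\ge0$ and $\|\mu_h-\rho\|\to0$ as $h\to0$.

We next bound $\tau_h$ from above. The probability measure $\psi*\kappa'$ has a continuous, compactly supported density on $E$. It is therefore dominated by a step density of mass at most $1+\vartheta/2$. By summation by parts, $\mathcal S_h\Delta_j\eta_j$ is a combination of rescaled copies of $\eta_j$ with coefficients $h^D\big(\rho(hk)-\rho(hk-h\mathbf e_j)\big)$. The absolute values of these coefficients sum to $O(h)$. For small $h$, we thus have a finite bound

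$$\tau_h\le\sum_ic_i(A_i)_\#\lambda_d,\qquad\sum_ic_i\le1+\vartheta .$$

The sets $A_i([0,1]^d)$ and the supports of $\mu_h$ and $\tau_h$ lie within $O(h)$ of $\operatorname{supp}\rho$, and so they lie in $U$.

Since $(1-\vartheta)\sum_ic_i<1$, the latent cube contains disjoint closed slabs $J_i\times[0,1]^{d-1}$ of volumes $(1-\vartheta)c_i$. On the $i$th slab, let $g$ be the affine rescaling onto $[0,1]^d$ followed by $A_i$. Triangulate the cube compatibly with the slabs, give the remaining vertices values in $U$, and interpolate linearly. The resulting map is continuous and piecewise affine, with values in the convex set $U$. It satisfies $g_\#\lambda_d\ge(1-\vartheta)\tau_h$.

Every continuous piecewise-affine function on $\mathbb R^d$ with finitely many pieces is a finite ReLU network [1, Theorem 2.1]. This applies to each coordinate of $g$ once its inputs are clamped to $[0,1]$.

Finally, set

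$$\mu'=(1-\vartheta)\mu_h+\big[g_\#\lambda_d-(1-\vartheta)\tau_h\big].$$

Both terms are nonnegative, and $\mu'\approx g_\#\lambda_d$. Since $0\in Z$, the measure $\mu'$ has mass one. The bracket therefore has mass $\vartheta+o(1)$. It follows that $\|\mu'-\mu\|\le3\vartheta+o(1)\le\varepsilon$ for small $h$. $\square$

For the family (4) with $k\ge5$, we have $D>2r+5$. If the data come from $\mu'$, the network $X\circ g$ has zero loss. Yet a true conformation is congruent to none of its outputs with probability at least $1-\varepsilon$. In this example, $D$ grows as $d^2/8$.

## 7 Conclusion

For analytic families, the latent dimension that exact distribution matching requires is, up to an additive constant, the number of degrees of freedom visible in one image. The molecule itself can have quadratically more. A perfect low-dimensional fit is therefore not a proof of low-dimensional motion, even with known poses and no noise. It does give the bound of Theorem 2, which is optimal to leading order. We have not determined the best additive constants for hidden poses, nor whether $r+O(1)$ inputs suffice in Theorem 3.
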